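# Online Multi-Kernel Learning with Smooth Losses: Sparse Kernel Combinations at the Asymptotic Single-Kernel Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-kernel learning (MKL) can save computation by evaluating only $M$ of $N$ kernels per round. The regret of such methods is usually measured against the best single kernel. This paper strengthens the benchmark to the best norm-bounded function for any convex combination of $s\le M/2$ kernels. For convex Lipschitz losses with Lipschitz derivative, data fixed in advance, and enough random features, the expected regret over $T$ rounds is $\mathcal O(\sqrt{T(N/M+\ln N)})$ plus a term independent of $T$. The leading term does not depend on $s$, and is optimal even against a single kernel. For fixed $M$, the additive term is $\mathcal O(N^s\ln N)$, which is optimal up to the logarithm. The same rate is impossible with $M\le 2s-2$. A closed-form variant loses a factor $\sqrt{s\ln N}$ in the leading term. Its amortized time per round grows only logarithmically with $N$, although its memory grows as $N^s$.

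## 1. Introduction

The accuracy of a kernel method depends on its kernel, and MKL seeks a good one among the convex combinations of a dictionary. Random features (RFs) make this practical for streaming data (Rahimi & Recht, 2007; Shen et al., 2019). When the dictionary is large, however, evaluating every kernel on every sample is expensive.

Ghari & Shen (2020) proposed OMKL-GF, which uses a bipartite graph to select at most $M$ of the $N$ kernels per round. Their Theorem 2 gives regret $\mathcal O(T^{5/6})$. A later scheme attains $\mathcal O(T^{3/4})$, or $\mathcal O(\sqrt T)$ if a round may use all kernels (Ghari & Shen, 2021). For $M=1$, Li & Liao (2022) obtain a leading term of order $\sqrt{NT}\ln^{2/3}T$. For $M\geq2$, Li et al. (2024) obtain $\sqrt{NT/M}$ up to logarithms.

These bounds compare the learner with one kernel of the dictionary, so they do not cover targets that need several kernels at once. One can treat each of the $\binom Ns$ subsets of size $s$ as a new kernel, but for fixed $M$ the resulting bound has order $\sqrt{N^sT}$. For scalar features, the square loss and a fixed $M\ge s+2$, Foster et al. (2016) give a bound of order $N^2\sqrt T$ up to logarithms.

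This paper shows that, for smooth losses, the number of subsets need not multiply $\sqrt T$. If the loss has similar slopes at the predictions of different subsets, one observation per kernel serves all subsets. If the slopes differ, averaging two predictions lowers the loss, and this gain pays for examining subsets separately. The contributions are as follows.

**c1)** For $M\ge2s$ and smooth convex Lipschitz losses, the expected regret against norm-bounded combinations of $s$ kernels is $\mathcal O(\sqrt{T(N/M+\ln N)})$, plus the RF error and a term independent of $T$.

**c2)** Under the same conditions, a closed-form rule has leading term $\mathcal O(\sqrt{sNT\ln N/M})$. With $D$ frequencies per kernel in dimension $d$, its expected amortized time per round is $\mathcal O(dDM+Ms\ln N)$ after initialization.

**c3)** For learners that see each sample only through the selected kernels, lower bounds show that both terms in c1) are needed, and that $M\ge2s$ cannot be relaxed to $M\ge 2s-2$.

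## 2. Preliminaries

The samples $(\mathbf x_t,y_t)\in\mathbb R^d\times\mathbb R$, $t=1,\dots,T$, are arbitrary but fixed in advance. Kernel $\kappa_n$ has reproducing kernel Hilbert space (RKHS) $\mathcal H_n$. The benchmark class is

$$\mathcal F_s=\Big\{\sum_{n\in B}f_n:\ B\subseteq[N],\ |B|=s,\ f_n\in\mathcal H_n,\ \sum_{n\in B}\|f_n\|_{\mathcal H_n}\le U\Big\}.$$

For a convex combination $\sum_{n\in B}b_n\kappa_n$, the squared RKHS norm of $f$ is the minimum of $\sum_n\|f_n\|^2_{\mathcal H_n}/b_n$ over decompositions $f=\sum_nf_n$ (Aronszajn, 1950). By Cauchy–Schwarz, $\mathcal F_s$ therefore contains the RKHS ball of radius $U$ of every convex combination of at most $s$ kernels. The single-kernel benchmark is $\mathcal F_1$. As in Li & Liao (2022), a norm constraint takes the place of the penalty used by Ghari & Shen (2020).

### 2.1. Random Feature Approximation

A continuous shift-invariant kernel with $\kappa_n(\mathbf 0)=1$ is the Fourier transform of a probability distribution $\pi_n$. Drawing $\mathbf v_1,\dots,\mathbf v_D$ independently from $\pi_n$ gives the unit vector

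$$\mathbf z_n(\mathbf x)=D^{-1/2}\big(\sin\mathbf v_i^\top\mathbf x,\ \cos\mathbf v_i^\top\mathbf x\big)_{i\le D}.$$

In round $t$, the learner uses past observations to select a set $\mathcal S_t$ of at most $M\le N$ kernels. It obtains $\mathbf z_n(\mathbf x_t)$ for $n\in\mathcal S_t$ and predicts $\hat y_t\in[-2U,2U]$. It then receives $y_t$ and pays the known cost $\mathcal C(\hat y_t,y_t)$, which is convex and $L$-Lipschitz in the prediction.

## 3. Online MKL with Shared Feedback

Assume $M\ge2s$, and define

$$K=\binom Ns,\quad m=M-s,\quad k=\lfloor M/s\rfloor-1,\quad \rho=\frac{3K}k,\quad \Lambda=\ln(2sK),\quad Q=\rho\Lambda .$$

Then $m\ge M/2$, $M/3\le ks\le m$ and $3N/m\le\rho$. In particular, $Q\le9sK\Lambda/M$.

The algorithm works with the normalized loss $\ell_t(u)=\mathcal C(2Uu,y_t)/(2UL)$ on $[-1,1]$. Below, "predict $u$" means $\hat y_t=2Uu$.

### 3.1. Time-Varying Kernel Selection

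In the graph terminology of OMKL-GF, every $s$-subset $B$ is a selective node joined to its kernels. Kernel $n$ stores a shared vector $G_n\in\mathbb R^{2D}$. Node $B$ stores a scalar $c_B$ and correction vectors $\Gamma_{B,n}$ for $n\in B$. All of these start at zero.

Given vectors $Y_n$, specified in Section 3.3, let $X_{B,n}=Y_n+\Gamma_{B,n}$ and

$$W_{B,n}=e^{-\eta c_B}\cosh(\eta\|X_{B,n}\|),\qquad p_B=\frac{\sum_{n\in B}W_{B,n}}{\sum_{A}\sum_{n\in A}W_{A,n}},\tag{1}$$

$$\theta_{B,n}=-\frac{\sinh(\eta\|X_{B,n}\|)}{\sum_{n'\in B}\cosh(\eta\|X_{B,n'}\|)}\cdot\frac{X_{B,n}}{\|X_{B,n}\|}.\tag{2}$$

Here $\theta_{B,n}=0$ if $X_{B,n}=0$. Note that $\sum_{n}\|\theta_{B,n}\|\le1$.

Write $\mathbf z_n=\mathbf z_n(\mathbf x_t)$. The prediction of node $B$, and the slope and intercept of the tangent to the loss at that prediction, are

$$v_B=\sum_{n\in B}\theta_{B,n}^\top\mathbf z_n,\qquad g_B=\ell_t'(v_B),\qquad a_B=\ell_t(v_B)-g_Bv_B.$$

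They are computed only for nodes drawn in the current round.

### 3.2. Sharing Feedback among Nodes

**Algorithm 1.** In each round, draw $A\sim p$. Independently, perform one of the following three steps, each with probability $1/3$.

1. *Average.* Draw an independent $A'\sim p$ and predict $(v_A+v_{A'})/2$.
2. *Probe kernels.* Draw a set $R$ with $|R|\le m$ and $\Pr(n\in R)=q_n$. Predict $v_A$. For $n\in R$, add $3g_A\mathbf z_n/q_n$ to $G_n$.
3. *Probe nodes.* Draw $k$ disjoint $s$-subsets uniformly. Predict $v_A$. For each drawn $B$, add $\rho(a_B-a_A)$ to $c_B$, and add $\rho(g_B-g_A)\mathbf z_n$ to $\Gamma_{B,n}$ for $n\in B$.

Each step uses at most $M$ kernels. Step 2 updates all nodes as though they had slope $g_A$, and step 3 removes the resulting bias.

### 3.3. Choosing the Shared Vectors

**Rule I (closed form).** Take $Y_n=G_n$, and let $R$ be a uniform $m$-subset, so that $q_n=m/N$.

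**Rule II (optimal leading term).** Let $\gamma(r)=mr/(1+mr)$, and let $r(x)$ solve $r'=r\gamma(r)$ with $r(0)=1/N$. Explicitly,

$$x=\ln(Nr)+(N-1/r)/m.\tag{3}$$

Put $\chi(x)=\int_0^x(r(u)-1/N)\,du$, and define

$$\Psi(Z)=\sum_{n=1}^N\chi(\|Z_n\|),\qquad \Phi(c,X)=\frac1\eta\ln\sum_B\sum_{n\in B}e^{-\eta c_B}\cosh(\eta\|X_{B,n}\|).$$

For a second step size $\mu>0$, choose $Y$ to minimize the coercive convex function

$$\Phi(c,Y+\Gamma)+\mu^{-1}\Psi\big(\mu(G-Y)\big).\tag{4}$$

Then set

$$w_n=\sum_{B\ni n}p_B\theta_{B,n},\qquad r_n=\|w_n\|+1/N,\qquad q_n=\gamma(r_n)/2.$$

Since $\sum_nr_n\le2$, we have $\sum_nq_n\le m$. To draw $R$, place half-open intervals of lengths $q_n$ consecutively in $[0,m)$, and select those that meet a uniformly shifted copy of $\mathbb Z$.

**Memory Requirement.** Both rules store $\mathcal O(D(dN+sK))$ numbers. For $s=1$ this is the requirement of OMKL-GF. For larger $s$ it grows as $N^s$.

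**Computational Complexity.** Rule II solves a convex problem with $sK$ terms in each round, so it saves kernel evaluations but not arithmetic. Rule I saves both. After initializing its memory, it runs in expected amortized time $\mathcal O(dDM+M\Lambda)$ per round (Appendix C). OMKL-GF with $J$ selective nodes takes $\mathcal O(dDM+JN)$.

**Comparison with Online Expert Learning.** Several ingredients come from earlier work.

- Saad & Blanchard (2023) play the midpoint of two sampled experts, and use the curvature of exp-concave losses to cancel estimation variance.
- Thune & Seldin (2018) estimate losses relative to the played expert.
- Hazan & Koren (2012) estimate gradients from sampled attributes, and Foster et al. (2016) keep one learner per subset.
- The potential $\cosh\|\cdot\|$ is used by Pinelis (1994). The function $\Psi$ is dual to a shifted mixture of entropy and log-barrier, a type of mixture used by Bubeck et al. (2018).

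The new step is to split each tangent into a shared part and a correction whose variance is paid for by averaging. This needs no lower bound on the curvature of the loss.

## 4. Regret Analysis

The analysis uses three conditions.

**(a1)** For each $y$, the cost $\mathcal C(\cdot,y)$ is convex on $[-2U,2U]$ and has a subderivative $\mathcal C'$ with $|\mathcal C'|\le L$.

**(a2)** On this interval, $|\mathcal C'(u,y)-\mathcal C'(v,y)|\le\omega+\beta|u-v|$ for known $\omega,\beta\ge0$.

**(a3)** The kernels are continuous and shift-invariant, with $\kappa_n(\mathbf 0)=1$.

Under (a1), condition (a2) always holds with $\omega=2L$ and $\beta=0$. A loss is *smooth* if (a2) holds with $\omega=0$. Examples are the logistic and Huber losses, and the square loss with bounded labels. The normalized constants are $\omega_0=\omega/L$ and $\beta_0=2U\beta/L$.

The regret against $f$ is

$$\mathcal R_T(f)=\sum_{t=1}^T\mathbb E[\mathcal C(\hat y_t,y_t)]-\sum_{t=1}^T\mathcal C(f(\mathbf x_t),y_t),$$

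where the expectation includes the random features. The first result treats the features as fixed.

**Lemma 1.** *Assume (a1), (a2) and $2s\le M\le N$. Fix the features, an $s$-subset $B^*$, and vectors with $\sum_{n\in B^*}\|\theta_n^*\|\le1$. With the step sizes of Appendix A, the normalized predictions $u_t$ of Algorithm 1 satisfy*

$$\sum_{t=1}^T\Big[\mathbb E\,\ell_t(u_t)-\ell_t\Big(\sum_{n\in B^*}\theta_n^{*\top}\mathbf z_n(\mathbf x_t)\Big)\Big]\le \mathcal E_T+12\omega_0\sqrt{QT}+210(1+\beta_0)Q,$$

*where*

$$\mathcal E_T=\begin{cases}5\sqrt{TN\Lambda/M}&\text{under Rule I},\\[2pt] 17\sqrt{T(N/M+\ln N)}&\text{under Rule II}.\end{cases}$$

Passing from RF models to the kernel spaces gives the main result.

**Theorem 2.** *Assume (a1)–(a3) and $2s\le M\le N$. For every fixed data sequence and every $f\in\mathcal F_s$, Algorithm 1 satisfies*

$$\mathcal R_T(f)\le 2LU\,\mathcal E_T+24\,\omega U\sqrt{QT}+420\,U(L+2\beta U)\,Q+\frac{2LUT}{\sqrt D}.\tag{5}$$

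For a smooth loss and $D\ge T$, Rule II therefore gives

$$\mathcal R_T(f)\le36LU\sqrt{T(N/M+\ln N)}+420\,U(L+2\beta U)\,Q.\tag{6}$$

For fixed $M$, the coefficient of $\sqrt T$ has order $N^{1/2}$, compared with $N^{s/2}$ from enumerating subsets. For $s=1$, no logarithm multiplies $N/M$ in the leading term.

A Lipschitz derivative is not needed for this leading term. Suppose that $\mathcal C'(\cdot,y)$ has a modulus of continuity common to all $y$. Then (a2) holds with $\omega=L/\sqrt Q$ and some finite $\beta$. For Rule II and $D\ge T$, the bound (5) becomes $60LU\sqrt{T(N/M+\ln N)}$ plus a term independent of $T$. For losses with a kink, (5) only recovers the order $\sqrt{QT}$ of enumeration.

## 5. Lower Bounds

Let $\mathcal R_T^*$ be the minimax regret against $\mathcal F_s$ in the protocol of Section 2.1. The worst case is taken over dictionaries, losses and data satisfying (a1)–(a3) with $U=L=\beta=1$ and $\omega=0$. The learner knows the dictionary and the loss, may choose $D$, and has unlimited computation. Its prediction may be any function of its observations with values in $[-2,2]$.

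**Theorem 3.** *There are an absolute constant $c>0$ and constants $c_s>0$ such that the following hold.*

*(i) If $T\ge N\ge16$, then for every $s\geq 1$,*
$$\mathcal R_T^*\ge c\sqrt{T(N/M+\ln N)}.$$

*(ii) For all $T$,*
$$\mathcal R_T^*\ge\frac{2^{-M}}{12s^2}\min\Big\{T,\ \Big\lfloor\binom Ns\Big/\Big(2\binom Ms\Big)\Big\rfloor\Big\},$$
*where the minimum is $T$ if $M<s$.*

*(iii) If $s\ge2$, $M\le2s-2$, $N\ge s2^{s-1}$ and $T\ge N^2$, then*
$$\mathcal R_T^*\ge c_s\sqrt{N^{s/(s-1)}\,T}.$$
*This holds already for a multiple of the square loss.*

Part (i) matches the leading term of (6) up to an absolute constant. For fixed $s$ and $M\ge2s$, large $N$, and $T\ge N$, parts (i) and (ii) combine with (6) to give

$$\min\{T,\sqrt{NT}+N^s\}\ \lesssim\ \mathcal R_T^*\ \lesssim\ \min\{T,\sqrt{NT}+N^s\ln N\}.$$

Part (ii) also rules out sublinear regret against combinations of more than $M$ kernels. Part (iii) shows that the coefficient of $\sqrt T$ is polynomially larger in $N$ when $M\le2s-2$.

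## 6. Conclusion

For smooth convex losses, a learner that evaluates $M$ kernels per round can compete with norm-bounded combinations of up to $M/2$ kernels at the optimal single-kernel rate, up to an additive term independent of the horizon. The results leave open the case $M=2s-1$ for $s\ge2$, the optimal rate for losses with a kink, and the exact dependence of the additive term on $M$.

## Appendix A. Proof of Lemma 1

Write $\mathbb E_t$ for expectation given the past, and $\Delta$ for the increment of a stored quantity in round $t$.

### A.1. Averaging pays for differences in slope

For $u\le v$, let

$$j(u,v)=\frac{\ell_t(u)+\ell_t(v)}2-\ell_t\Big(\frac{u+v}2\Big),\qquad b=\ell_t'(v)-\ell_t'(u),$$

and extend $j$ symmetrically. Then

$$2j(u,v)=\int_0^{(v-u)/2}\big[\ell_t'(v-x)-\ell_t'(u+x)\big]\,dx.$$

By convexity and (a2), the integrand is at least $(b-2\omega_0-2\beta_0x)_+$. This lower bound vanishes at the right endpoint, again by (a2). Integrating it gives $(b-2\omega_0)_+^2\le8\beta_0j(u,v)$. Hence $b^2\le8\omega_0^2+16\beta_0j(u,v)$.

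Define

$$V_t=\sum_{A,B}p_Ap_B(g_A-g_B)^2,\qquad J_t=\sum_{A,B}p_Ap_B\,j(v_A,v_B).$$

Both rules will use $\eta\le\eta_0:=1/(200(1+\beta_0)\rho)$. It follows that

$$4\eta\rho V_t-J_t/3\le32\eta\rho\,\omega_0^2.\tag{7}$$

Convexity also gives $(g_A-g_B)v_B\le a_B-a_A\le(g_A-g_B)v_A$, so $|a_B-a_A|\le|g_B-g_A|\le 2$. A given node is probed with probability $1/\rho$, independently of $A$. Thus $e_{B,n}:=|\Delta c_B|+\|\Delta\Gamma_{B,n}\|$ satisfies

$$e_{B,n}\le4\rho,\qquad \mathbb E_te_{B,n}^2\le4\rho\sum_Ap_A(g_A-g_B)^2.\tag{8}$$

### A.2. Reduction to affine losses

Let

$$\lambda_t(B,\theta)=\Delta c_B+\sum_{n\in B}\theta_n^\top(\Delta G_n+\Delta\Gamma_{B,n}).$$

With $\bar g=\sum_Ap_Ag_A$ and $\bar a=\sum_Ap_Aa_A$, the increments have conditional means

$$\mathbb E_t\Delta c_B=a_B-\bar a,\qquad \mathbb E_t\Delta G_n=\bar g\,\mathbf z_n,\qquad \mathbb E_t\Delta\Gamma_{B,n}=(g_B-\bar g)\mathbf z_n.$$

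Therefore $\mathbb E_t\lambda_t(B,\theta_B)=\ell_t(v_B)-\bar a$. Since tangents lie below the loss, also $\mathbb E_t\lambda_t(B^*,\theta^*)\le\ell_t(\sum_n\theta_n^{*\top}\mathbf z_n)-\bar a$.

The averaging step gives $\mathbb E_t\ell_t(u_t)=\sum_Bp_B\ell_t(v_B)-J_t/3$. The regret in Lemma 1 is thus at most

$$\mathbb E\widehat R-\frac13\sum_t\mathbb EJ_t,\qquad\text{where }\ \widehat R=\sum_t\Big[\sum_Bp_B\lambda_t(B,\theta_B)-\lambda_t(B^*,\theta^*)\Big].\tag{9}$$

### A.3. The potential $\Phi$

Using $\cosh x\ge e^x/2$ at the largest $\|X_{B^*,n}\|$, we have

$$\Phi(0,0)=\frac{\ln(sK)}\eta,\qquad \Phi(c,X)\ge-c_{B^*}-\sum_{n\in B^*}\theta_n^{*\top}X_{B^*,n}-\frac{\ln2}\eta.\tag{10}$$

Consider $F(\tau)=e^{-c-\tau c'}\cosh\|x+\tau x'\|$ with $\delta=|c'|+\|x'\|\le1$. The gradient and Hessian of $\cosh\|x\|$ have norms at most $\cosh\|x\|$. Hence $|F'|\le\delta F$ and $F''\le\delta^2F$, which gives

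$$F(1)-F(0)-F'(0)\le(e^\delta-1-\delta)F(0)\le\delta^2F(0).$$

Apply this to each term of $\Phi$ and use $\ln(1+x)\le x$. Whenever every $\delta_{B,n}:=|c'_B|+\|X'_{B,n}\|$ is at most $1/\eta$, we obtain

$$\Phi(c+c',X+X')-\Phi(c,X)\le-\sum_Bp_B\Big(c_B'+\sum_{n\in B}\theta_{B,n}^\top X'_{B,n}\Big)+\eta\sum_{B,n}\overline W_{B,n}\delta_{B,n}^2.\tag{11}$$

Here $\overline W$ denotes the weights (1) normalized to sum to one, so $\sum_{n\in B}\overline W_{B,n}=p_B$.

### A.4. Rule I

Apply (11) with $c'=\Delta c$ and $X'=\Delta G+\Delta\Gamma$. The two kinds of probe never occur together. Moreover, $\|\Delta G_n\|\le3N/m\le\rho$ and $\mathbb E_t\|\Delta G_n\|^2\le3N/m$. By (8), the condition of (11) holds, and its last term has conditional mean at most $\eta(3N/m+4\rho V_t)$.

Summing over $t$ and using (10) gives

$$\mathbb E\widehat R\le\frac\Lambda\eta+\frac{3\eta TN}m+4\eta\rho\sum_t\mathbb EV_t.$$

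By (7) and (9), the regret is at most $\Lambda/\eta+\eta T\sigma$, where $\sigma=3N/m+32\rho\omega_0^2$. Choose

$$\eta=\min\{\eta_0,\sqrt{\Lambda/(T\sigma)}\}.$$

The regret is then at most $2\sqrt{\Lambda T\sigma}+\Lambda/\eta_0$. Since $m\ge M/2$, this proves the claim for Rule I.

### A.5. Rule II

Two properties of $\Psi$ are needed. First, let $x_1=\ln(1+N)+N/m$. By (3), $\chi'(x_1)\ge1$, so $\chi(x)\ge(x-x_1)_+$. Consequently,

$$\Psi(Z)\ge\sum_{n\in B^*}\|\theta_n^*\|(\|Z_n\|-x_1)\ge-\sum_{n\in B^*}\theta_n^{*\top}Z_n-x_1.\tag{12}$$

Second, $\chi'(0)=0$ and $\chi''=r\gamma(r)$ is increasing. The Hessian of $\chi(\|\cdot\|)$ therefore has norm at most $\chi''(\|\cdot\|)$. Along $r(x)$,

$$\frac d{dx}\frac1\gamma=-\frac1{1+mr}\ge-1,\qquad\frac d{dx}\ln r=\gamma.$$

Increasing $x$ by at most $1/(2\gamma(r(x)))$ thus multiplies $\gamma$ by at most $2$, and $r$ by at most $e$. It multiplies $\chi''$ by less than $6$.

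Let $\Pi_t$ be the minimum of (4) in round $t$, and put $Z=\mu(G-Y)$. The gradient of the first term of (4) with respect to $Y_n$ is $-w_n$. Stationarity gives $\nabla_n\Psi(Z)=-w_n$, and hence $r(\|Z_n\|)=r_n$.

Take $\mu\le1/12$. Then $\mu\|\Delta G_n\|\le6\mu/\gamma(r_n)\le1/(2\gamma(r_n))$. Taylor's theorem yields

$$\frac{\Psi(Z+\mu\Delta G)-\Psi(Z)}\mu\le-\sum_nw_n^\top\Delta G_n+3\mu\sum_nr_n\gamma(r_n)\|\Delta G_n\|^2.\tag{13}$$

Since $\mathbb E_t\|\Delta G_n\|^2\le6/\gamma(r_n)$ and $\sum_nr_n\le2$, the last term has conditional mean at most $36\mu$.

Bound $\Pi_{t+1}$ by evaluating the next objective at the current $Y$. Apply (11) with increments $(\Delta c,\Delta\Gamma)$, add (13), and use (8). This gives

$$\mathbb E_t\Pi_{t+1}-\Pi_t\le-\mathbb E_t\sum_Bp_B\lambda_t(B,\theta_B)+4\eta\rho V_t+36\mu.$$

Initially, $\Pi_1\le\ln(sK)/\eta$. When the lower bounds (10) and (12) are inserted in (4), the terms containing $Y$ cancel, leaving

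$$\Pi_{T+1}\ge-\sum_t\lambda_t(B^*,\theta^*)-\frac{\ln2}\eta-\frac{x_1}\mu.$$

Sum over $t$ and use (7) and (9). The regret is at most

$$\frac{x_1}\mu+36\mu T+\frac\Lambda\eta+32\eta\rho\,\omega_0^2T.$$

Choose

$$\mu=\min\Big\{\frac1{12},\sqrt{\frac{x_1}{36T}}\Big\},\qquad\eta=\min\Big\{\eta_0,\sqrt{\frac\Lambda{32\rho\,\omega_0^2T}}\Big\},$$

with $\eta=\eta_0$ if $\omega_0=0$. The bound is at most

$$12\sqrt{x_1T}+12x_1+12\omega_0\sqrt{QT}+200(1+\beta_0)Q.$$

Finally, $x_1\le2(N/M+\ln N)$ and $x_1\le\Lambda+\rho/3\le2Q/3$. This proves the claim for Rule II. ∎

## Appendix B. Proof of Theorem 2

Fix $h\in\mathcal H_n$ with norm $b>0$. We construct a vector $\theta$, depending on the frequencies, such that

$$\|\theta\|\le2b\ \text{ always},\qquad\mathbb E|\theta^\top\mathbf z_n(\mathbf x)-h(\mathbf x)|\le2b/\sqrt D\ \text{ for every }\mathbf x.\tag{14}$$

An RKHS consists of the linear functionals of any feature map for its kernel, and the RKHS norm is the least norm of a representing vector (Steinwart & Christmann, 2008, Theorem 4.21). Hence there is an $\mathbb R^2$-valued function $\alpha$ with

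$$h(\mathbf x)=\mathbb E_{\mathbf v\sim\pi_n}\big[\alpha(\mathbf v)^\top(\sin\mathbf v^\top\mathbf x,\cos\mathbf v^\top\mathbf x)\big],\qquad \mathbb E\|\alpha(\mathbf v)\|^2=b^2.$$

Let $\tau_i=\|\alpha(\mathbf v_i)\|^2/(Db^2)$, so that $\mathbb E\tau_i=1/D$. Keep index $i$ if $\sum_{j:\tau_j\le\tau_i}\tau_j\le3$. Set the $i$th block of $\theta$ to $\alpha(\mathbf v_i)/\sqrt D$ if $i$ is kept, and to zero otherwise. The condition at the largest kept $\tau_i$ shows that $\|\theta\|^2\le3b^2$.

The estimate that keeps all indices is unbiased, with variance at most $b^2/D$. Dropping indices changes it by at most $(b/\sqrt D)\sum_{i\text{ dropped}}\sqrt{\tau_i}$.

Given $\tau_i=\tau\le1$, dropping $i$ requires $\sum_{j\ne i}\tau_j\mathbf 1\{\tau_j\le\tau\}>2$. This sum has mean at most $1$ and variance at most $\tau$. By Chebyshev's inequality, the event has probability at most $\tau$. For $\tau>1$, simply use $\sqrt\tau\le\tau$. Together these give

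$$\mathbb E\big[\sqrt{\tau_i}\,\mathbf 1\{i\text{ dropped}\}\big]\le\mathbb E\tau_i=1/D,$$

which proves (14).

Apply (14) to each nonzero component of $f\in\mathcal F_s$. The resulting vectors, divided by $2U$, form a valid comparator in Lemma 1 for every draw of the features. By (a1), replacing $f$ with this RF model changes the expected total cost by at most $2LUT/\sqrt D$. Multiplying the bound of Lemma 1 by $2LU$ gives (5). ∎

## Appendix C. Running Time of Rule I

Arithmetic operations are counted at unit cost. Keep a snapshot $\tilde G_n$ of each $G_n$. Store the weights $\tilde W_{B,n}$ computed from the snapshots in a balanced sum tree, with leaves grouped by $n$. Whenever $\eta\|G_n-\tilde G_n\|>1$, refresh that snapshot and its $sK/N$ leaves.

At sampling time, $W_{B,n}/\tilde W_{B,n}\in[1/e,e]$. Draw a leaf from the tree and accept it with probability $W_{B,n}/(e\tilde W_{B,n})$. This produces $B\sim p$ in at most $e^2$ expected trials, each costing $\mathcal O(D+\Lambda)$.

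A node probe changes at most $M$ leaves, at total cost $\mathcal O(M(D+\Lambda))$. In each round, $\sum_n\|\Delta G_n\|\le3N$, so there are at most $3\eta NT$ refreshes. They change at most $3\eta sKT\le MT$ leaves in total, because $\eta\le1/\rho$. Feature evaluation costs $\mathcal O(dDM)$ per round. Adding these costs gives the bound stated in Section 3.3. ∎

## Appendix D. Proof of Theorem 3

Take $d=N$, $\alpha=\pi\sqrt N/2$ and $\kappa_n(\mathbf x,\mathbf x')=\cos(\alpha(x_n-x_n'))$. The function $\xi_n=\sin(\alpha x_n)$ has norm one in $\mathcal H_n$. Every $\xi\in[-1,1]^N$ is realized by $x_n=\arcsin(\xi_n)/\alpha$, and then $\|\mathbf x\|\le1$. Selecting kernel $n$ reveals only $\xi_n$.

All instances below draw the pairs $(\xi,y)$ independently across rounds. By conditioning on the learner's randomness, it suffices to treat deterministic learners. The changes of measure follow the method of Auer et al. (2002) and Seldin et al. (2014).

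### D.1. Part (i)

Use the cost $-yu$. Under $P_0$, let $y$ and all $\xi_n$ be independent uniform signs. Every learner has expected cost zero. The expected maximum absolute value of $N$ independent sums of $T$ random signs is at least $c\sqrt{T\ln N}$ for $T\ge N\ge16$ (see Orabona & Pál, 2015). Comparing with the functions $\pm\xi_n$ gives this part of the bound.

Under $P_n$, keep $\xi$ uniform and let $\mathbb E[y\mid\xi]=\epsilon\xi_n$, where $\epsilon=\frac1{16}\sqrt{N/(MT)}$. Define $h_{n,t}=\mathbb E[\xi_n\hat y_t\mid\text{past}]$. This is the same function of the past under all these laws, and it vanishes for $n\notin\mathcal S_t$. Bessel's inequality gives $\sum_nh_{n,t}^2\le4$, so $\sum_nh_{n,t}\le2\sqrt M$.

The expected regret against $\xi_n$ under $P_n$ is $\epsilon\sum_t(1-\mathbb E_nh_{n,t})$. Each selection of kernel $n$ adds at most $\epsilon^2$ to the divergence $\mathrm{KL}(P_0\|P_n)$ between the observed histories. By Pinsker's and Jensen's inequalities, the regret averaged over $n$ is at least

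$$\epsilon T\Big(1-\frac{2\sqrt M}N-4\sqrt{\frac{\epsilon^2TM}{2N}}\Big)\ge\frac{\epsilon T}4=\frac1{64}\sqrt{\frac{NT}M}.$$

Taking the larger of the two bounds proves (i).

### D.2. Part (ii)

Use the cost $(1/s-yu)_+^2/6$, and draw a hidden $s$-subset $B$ uniformly. Let $y$ be a uniform sign and $\xi=yb$. Here $b\in\{0,1\}^N$ is independent of $y$, and uniform subject to $\sum_{n\in B}b_n$ being odd. The function $\frac1s\sum_{n\in B}\xi_n$ always has zero cost.

If $B\not\subseteq\mathcal S_t$, the selected bits are uniform. Until the learner first selects a superset of $B$, its run can therefore be coupled with one that is independent of $B$. Each selected set contains at most $\binom Ms$ candidates. Let $T'$ be the minimum in (ii). With probability at least $1/2$, no superset of $B$ is selected in the first $T'$ rounds.

In a round with $B\not\subseteq\mathcal S_t$, all selected features vanish with probability at least $2^{-M}$. The label is then still uniform, so by convexity the expected cost is at least $1/(6s^2)$. Summing over $t\le T'$ proves (ii), since all costs are nonnegative.

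### D.3. Part (iii)

The construction shares the signal additively among the kernels of many overlapping subsets. We use the square loss; dividing it by $6$ meets the normalization. Below, $c$ and $C$ denote positive constants depending only on $s$.

**The subsets.** Let $h=\lfloor(N/s)^{1/(s-1)}\rfloor\ge2$. For $a\in[h]^s$, write $a_{-j}$ and $a_{-jj'}$ for $a$ with the indicated coordinates deleted. Index $sh^{s-1}$ kernels by the pairs $(j,a_{-j})$. The remaining kernels have $\xi_n=0$ and can be ignored. Put

$$B_a=\{(j,a_{-j}):j\in[s]\}.$$

Two distinct kernels lie together in at most one $B_a$. A set $S$ of at most $2s-2$ kernels therefore contains at most one $B_a$. Call $S$ *complete* if it contains one.

**The masked law.** Let $H\ge s$ be an integer, chosen below in terms of $s$. Draw a signal $u$ and masks $\zeta^{jj'}(a_{-jj'})$, $j<j'$, independently and uniformly from $\{-H,\dots,H\}$. Set $\zeta^{j'j}=-\zeta^{jj'}$ and

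$$X(j,a_{-j})=u\,\mathbf 1\{j=1\}+\sum_{j'\ne j}\zeta^{jj'}(a_{-jj'}).$$

Let $\xi=X/(sH)$, $\tau=1/(s^2H)$ and $f_a=\frac1s\sum_{n\in B_a}\xi_n\in\mathcal F_s$. The masks cancel, so $f_a=\tau u$ for every $a$. Draw $y\in\{\pm1\}$ with conditional mean $\tau u\in[-1/4,1/4]$. Call this law $P^{\rm m}$.

*Claim 1. For suitable $H$, every predictor based on an incomplete $S$ has excess risk at least $c$ over $f_a$ under $P^{\rm m}$.*

Suppose that, as linear forms in the signal and masks,

$$u=\sum_j\sum_{a_{-j}}\nu_j(a_{-j})X(j,a_{-j}),$$

with coefficients supported on $S$. Regard each $\nu_j$ as a signed measure. Cancellation of the masks means that $\nu_j$ and $\nu_{j'}$ have equal marginals on the coordinates outside $\{j,j'\}$. The coefficient of $u$ shows that $\nu_1$ has total mass one. Hence every $\nu_j$ has total mass one.

Let $I$ be the set of indices $j$ for which $\nu_j$ is a point mass. Since $|S|\le2s-2$, we have $|I|\ge2$. Equality of the marginals implies that these point masses are projections of a single $a$.

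As $S$ is incomplete, $\nu_l(a_{-l})=0$ for some $l\notin I$. For each $j\in I$, summing out coordinate $j$ of $\nu_l$ gives the unit mass at $a_{-lj}$. So $\nu_l$ has an atom that differs from $a_{-l}$ exactly in coordinate $j$. This atom must cancel when another coordinate $j'\in I$ is summed out, which requires an atom differing from $a_{-l}$ in both $j$ and $j'$. Thus $\nu_l$ has at least $|I|+1$ atoms, and

$$|S|\ge|I|+(|I|+1)+2(s-|I|-1)=2s-1.$$

This is a contradiction.

It follows that some integer assignment with $u\ne0$ makes $X$ vanish on $S$. The linear system involves at most $2s^2$ variables and has coefficients in $\{0,\pm1\}$. The assignment can therefore be bounded in terms of $s$ alone. Choose $H$ above this bound. On the variables involved, both this assignment and the zero assignment have probability at least $(2H+1)^{-2s^2}$. They give the same observation but different values of $u$, which proves the claim.

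*Claim 2. If $S$ is complete, every sign pattern of $(X_S,y)$ has probability at least $c$ under $P^{\rm m}$.*

Let $B_a\subseteq S$. To realize the pattern on $B_a$, let $u$ be its sum. For $j\ge2$, set $\zeta^{j1}(a_{-j1})$ to the desired value of $X(j,a_{-j})$. Set the remaining masks to zero.

There are at most $s-2$ further kernels in $S$, each with $s-1$ masks. Such a kernel shares at most one mask with all of $B_a$, and at most one with each other further kernel. It therefore has a mask used nowhere else in $S$. Giving that mask a value in $\{-2,\dots,2\}$ realizes the kernel's desired sign. As before, the assignment has probability at least $(2H+1)^{-2s^2}$. Each label has conditional probability at least $3/8$, which proves the claim.

**The hard instances.** Under a noise law $P^{\rm n}$, let $y$ and all entries of $X$ be independent uniform signs. Let $P^{\rm n}_a$ have density $1-\frac12X(1,a_{-1})X(2,a_{-2})$ with respect to $P^{\rm n}$. Define

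$$P_0=(1-\delta)P^{\rm m}+\delta P^{\rm n},\qquad P_a=(1-\delta)P^{\rm m}+\delta P^{\rm n}_a,\qquad\delta=\epsilon_s\sqrt{h^s/T}.$$

Here $\epsilon_s>0$ is sufficiently small in terms of $s$. Since $h^s\le N^2\le T$, we have $\delta\le\epsilon_s$.

Under $P_0$, all the functions $f_a$ have equal risk. Under $P_a$, the risk of $f_a$ is lower by $\delta\tau^2$, and the other risks are unchanged.

Suppose that $S\supseteq B_{a'}$ and the learner predicts $f_{a'}+e$, where $e$ is a function of $X_S$. By Claim 2, the observed part of each noise law has density at most $C$ with respect to $P^{\rm m}$. Under any of the mixtures, the excess risk over $f_{a'}$ is therefore at least

$$(1-\delta)\,\mathbb E^{\rm m}e^2-C\delta\,\mathbb E^{\rm m}|e|\ge-C\delta^2.$$

If $S$ is incomplete, Claim 1 gives an excess risk of at least $(1-\delta)c-C\delta$ over every $f_a$. For small $\epsilon_s$, this is bounded below by a positive constant and exceeds $\delta\tau^2$. The expected regret in a round is thus at least

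$$c\,\mathbf 1\{S\text{ incomplete}\}-C\delta^2\ \text{ under }P_0,\qquad \delta\tau^2\,\mathbf 1\{B_a\not\subseteq S\}-C\delta^2\ \text{ under }P_a.\tag{15}$$

Let $T_0$ be the expected number of incomplete rounds under $P_0$. If $T_0\ge\delta T$, then (15) gives regret at least $c\delta T$ under $P_0$.

Suppose instead that $T_0<\delta T$. On one round's observations, the ratio $P_a/P_0$ lies in $[1/2,3/2]$. Using $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, that round contributes at most

$$\frac{\delta^2}4\sum_o\frac{P^{\rm n}(o)^2}{P_0(o)}$$

to $\mathrm{KL}(P_0\|P_a)$, where $o$ ranges over observations. This quantity is always at most $\delta/4$. By Claim 2, it is at most $C\delta^2$ when $S$ is complete.

The contribution is zero unless $S$ contains both $(1,a_{-1})$ and $(2,a_{-2})$, which happens for at most $4s^2$ values of $a$. The divergence between the histories, averaged over $a$, is therefore at most

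$$C(\delta^2T+\delta T_0)/h^s\le C\epsilon_s^2.$$

For small $\epsilon_s$, Pinsker's inequality shows that the average over $a$ of $P_a(B_a\subseteq\mathcal S_t)$ is at most $h^{-s}+1/4\le1/2$. By (15), the average regret is at least $\delta\tau^2T/2-C\delta^2T\ge c\delta T$.

In both cases, the regret is at least $c\sqrt{h^sT}$. Since $h^s\ge cN^{s/(s-1)}$, part (iii) follows. ∎
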